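# Sharp Damping Thresholds for the Discrete Approximation of Impulse Differential Games with Gains of One Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-discrete scheme of El Asri and Lalioui for deterministic finite-horizon zero-sum games in which one player has continuous and impulse controls and the other has impulse controls. The scheme multiplies both intervention operators by a damping factor $\Phi(h)<1$, where $h$ is the time step. We determine the factors for which it converges, without assuming a comparison principle for the Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation.

The data are Lipschitz in the state and Hölder in time. The drift is bounded, the gains are bounded and nonnegative, the impulse costs are bounded away from zero, and no impulse is profitable at the horizon. We prove that the scheme converges pointwise for all such data if and only if $(1-\Phi(h))\log(1/h)\to\infty$. Under a compactness condition on the impulses, the limit is the least viscosity supersolution. When this supersolution is uniformly continuous, it is the lower value of the game. Locally uniform convergence holds throughout this smaller class if and only if $\liminf(1-\Phi(h))\log(1/h)>0$. Gains of both signs can be made nonnegative by adding a constant. Without this normalization, no damping factor works for all data.

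**Keywords:** zero-sum differential game, impulse control, viscosity solution, discrete approximation, verification theorem.

**MS Classifications (2020):** 49L25, 49N25, 49N70, 65M12.

## 1 Introduction

Convergence of a monotone scheme for a control problem is usually deduced from uniqueness for the limiting equation, following Barles and Souganidis [3]. When two opponents both use impulses, uniqueness can be lost, because each may undo the other's move at no net cost. One must then ask whether the scheme has a limit, and which solution it selects. We answer these questions for the scheme of El Asri and Lalioui [11].

### 1.1 The Game with Continuous and Impulse Controls

Between impulses, the state in $\mathbb R^n$ follows $\dot y=b(s,y;\theta(s))$, where the maximizer chooses $\theta(s)\in\mathbb R^l$. The maximizer may also move the state from $y$ to $y+g_\xi(s,y;\xi)$, with $\xi\in U$, at cost $c(s,y;\xi)$. The minimizer may move it to $y+g_\eta(s,y;\eta)$, with $\eta\in V$, at cost $\chi(s,y;\eta)$. If both act at the same time, only the minimizer's impulse is executed. The running gain is $f$, the terminal gain is $G$, the horizon is $T>0$ and the discount rate is $\lambda>0$.

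### 1.2 The HJBI Equation and Its Approximation

Set $Q=[0,T]\times\mathbb R^n$ and
$$H(s,y,p)=\inf_\theta\{-p\cdot b(s,y;\theta)-f(s,y;\theta)\},$$
$$Mv(s,y)=\sup_{\xi\in U}\{v(s,y+g_\xi(s,y;\xi))-c(s,y;\xi)\},$$
$$Nv(s,y)=\inf_{\eta\in V}\{v(s,y+g_\eta(s,y;\eta))+\chi(s,y;\eta)\}.$$
For $0<\mu\le1$ consider, on $[0,T)\times\mathbb R^n$,
$$\max\big\{\min[-\partial_sv+\lambda v+H(s,y,Dv),\;v-\mu Mv],\;v-\mu Nv\big\}=0.\tag{1.1}$$
The equation of the game, denoted (HJBI), is (1.1) with $\mu=1$ and $v(T,\cdot)=G$.

For $0<h<1/\lambda$ put $h_s=\min(h,T-s)$ and
$$S_hv(s,y)=\sup_\theta\big\{(1-\lambda h_s)\,v(s+h_s,y+h_sb(s,y;\theta))+h_sf(s,y;\theta)\big\},$$
$$\mathcal F_{h,\mu}v=\min\{\mu Nv,\ \max[S_hv,\ \mu Mv]\}.$$
A *damping factor* is a continuous function $\Phi$ with $\Phi(0)=1$ and $0<\Phi(h)<1$ for small $h>0$. The approximate value function $v_h$ is the bounded solution of
$$v_h=\mathcal F_{h,\Phi(h)}v_h\quad\text{for }s<T,\qquad v_h(T,\cdot)=G.$$
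This is the equation (HJBI$_h$) of [11], with the last step shortened so that it ends at $T$.

### 1.3 Earlier Work on Impulse Games and Their Approximation

Cosso [7] proved comparison for stochastic impulse games under a strict inequality linking the two costs. Switching games are usually treated under a condition excluding free loops, as in Djehiche, Hamadène and Morlais [10]. For one obstacle, El Farouq [13] studied discrete approximations, and Azimzadeh, Bayraktar and Labahn [1] proved convergence from comparison. Error bounds for one obstacle are due to Bonnans, Maroso and Zidani [5] and to Reisinger and Zhang [16]. For two obstacles, El Asri and Zolome [12] obtain convergence under Cosso's inequality and a comparison principle.

The closest statement is [11, Theorem 4.2]. It asserts that $v_h$ converges locally uniformly to the value for every damping factor, with no condition on loops. This is false in that generality (Section 6), and so is the comparison theorem on which it rests (Remark 2.1). We use no result of [11].

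Several of our tools are classical:

- doubling of variables for error estimates, from Crandall and Lions [8] and Capuzzo-Dolcetta and Ishii [6];
- estimates through finitely many impulses, as in [5];
- monotonicity in the discount for payoffs of one sign, as in Blackwell [4].

Selection by a vanishing discount, and its possible failure, are known for ergodic equations [9, 17]. Mitake, Ni and Tran [15] study a competition between discount and viscosity. To our knowledge, the thresholds below are new.

### 1.4 Contributions and Outline

The assumptions are stated in Section 2.1. Briefly, **[H]** collects the standing regularity conditions, **[H$_K$]** is compactness of the impulses of bounded cost, and **[H$_N$]** describes autonomous nonexpansive impulses with state-independent costs. Put
$$\ell_*(\Phi)=\liminf_{h\to0}\,(1-\Phi(h))\log(1/h).$$

**Theorem 1.1.** *Fix $T,\lambda>0$ and a damping factor $\Phi$. Let $\mathcal D$ be the class of data, in any dimension, that satisfy [H], are Hölder in time and have $f,G\ge0$.*

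1. *The functions $v_h$ converge pointwise for all data in $\mathcal D$ if and only if $\ell_*(\Phi)=\infty$. The limit $\underline W$ is the same for all such $\Phi$. Under [H$_K$] it is the least supersolution of (HJBI).*
2. *Consider the data in $\mathcal D$ that satisfy [H$_K$] and for which $\underline W$ is uniformly continuous. For these data $\underline W$ is the lower value. The functions $v_h$ converge to it locally uniformly for all these data if and only if $\ell_*(\Phi)>0$.*
3. *For data in $\mathcal D$ satisfying [H$_N$], $\underline W$ is uniformly continuous, and $v_h\to\underline W$ locally uniformly for every $\Phi$.*

For example, $\Phi(h)=1-1/\sqrt{\log(1/h)}$ works throughout $\mathcal D$. The factor $1-1/\log(1/h)$ works in the second class but not throughout $\mathcal D$. The factors $1-\lambda h$, $e^{-\lambda h}$ and $1-h^a$ can fail even in the second class.

The logarithm has a simple source. The damping makes about $1/(1-\Phi(h))$ impulses relevant, while about $\log(1/h)$ expanding impulses magnify a discretization error to size one.

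Section 2 contains the setting and the elementary properties of the scheme. Section 3 proves the main estimate and constructs the limit. Section 4 proves convergence, Section 5 relates the limit to the game, and Section 6 proves necessity.

## 2 Formulation of the Game and Preliminary Results

### 2.1 Assumptions and Value Functions

The sets $U,V$ are nonempty. The following assumption is always in force.

**[H]**

- The functions $b,f,G$ are bounded, $b$ and $f$ are continuous in $\theta$, and $c,\chi\ge c_0>0$.
- Each of $b,f,g_\xi,g_\eta,c,\chi,G$ varies by at most $L_0|y-y'|+\omega(|s-s'|)$ between $(s,y)$ and $(s',y')$, uniformly in the controls. Here $L_0\ge1$, and $\omega$ is continuous and nondecreasing, with $\omega(0)=0$ and $\omega(r)\ge r$.
- At time $T$ we have $MG\le G\le NG$.

Compared with [11], we drop subadditivity of the costs and take their continuity in time to be uniform. The data are *Hölder in time* if $\omega(r)=O(r^a)$ as $r\to0$, for some $a>0$.

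Two further assumptions are used only where stated.

**[H$_K$]** For each $(s,y)$ and $R$, the set $\{(g_\xi(s,y;\xi),c(s,y;\xi)):c(s,y;\xi)\le R\}$ is compact, and so is the corresponding set for $(g_\eta,\chi)$.

**[H$_N$]** The costs depend only on $\xi$ and $\eta$, the jumps do not depend on time, and all the maps $y\mapsto y+g_\xi$ and $y\mapsto y+g_\eta$ are 1-Lipschitz.

Both hold for translations $g_\xi=\xi$, $g_\eta=\eta$ with closed action sets and continuous coercive costs $c(\xi)$, $\chi(\eta)$.

An impulse control consists of finitely many impulses at strictly increasing times in $[t,T]$. A control $\psi$ of the maximizer is a measurable $\theta(\cdot)$ together with an impulse control. A control $\zeta$ of the minimizer is an impulse control. With $y(t^-)=x$ and sums over executed impulses, the payoff is
$$\begin{aligned}J(t,x;\psi,\zeta)={}&\int_t^Te^{-\lambda(s-t)}f(s,y(s);\theta(s))\,ds-\sum_me^{-\lambda(\tau_m-t)}c(\tau_m,y(\tau_m^-);\xi_m)\\&+\sum_ke^{-\lambda(\rho_k-t)}\chi(\rho_k,y(\rho_k^-);\eta_k)+e^{-\lambda(T-t)}G(y(T)).\end{aligned}$$
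A strategy is *non-anticipative* if, for every $s$, its response on $[t,s]$ depends only on the opponent's control on $[t,s]$. Using such strategies [14], the lower and upper values are
$$V^-(t,x)=\inf_\beta\sup_\psi J(t,x;\psi,\beta(\psi)),\qquad V^+(t,x)=\sup_\alpha\inf_\zeta J(t,x;\alpha(\zeta),\zeta).$$

Viscosity subsolutions and supersolutions are bounded and, respectively, upper and lower semicontinuous on $Q$. As in [11], they are tested at all points of $[0,T)\times\mathbb R^n$, and $M,N$ act on the function itself. For (HJBI) they equal $G$ at time $T$. We write BUC for bounded and uniformly continuous.

**Remark 2.1.** Comparison can fail even under [H$_K$] and [H$_N$]. Write $[y]=\min(y^+,1)$. Take $n=1$, $b=0$, $G=[y]$ and $f=(1+\lambda)[y]$. Let the maximizer jump to $1$ and the minimizer to $0$, each at cost $1$. With $k(s)=(1-e^{-\lambda(T-s)})/\lambda$, both
$$\min\{1,(1+k)[y]\}\qquad\text{and}\qquad\max\{k,(1+k)[y]\}$$
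are Lipschitz solutions of (HJBI).

Indeed, $(1+k)[y]$ solves $-\partial_sv+\lambda v=f$, and the obstacles $(Mv,Nv)$ are $(0,1)$ and $(k,1+k)$, respectively. Since $k\le1/\lambda$, we have $\lambda\le f$ where the first function equals $1$. Likewise $-k'+\lambda k=1\ge f$ where the second equals $k$.

### 2.2 Elementary Properties of the Scheme

Let $K=1+\max(\|G\|_\infty,\|f\|_\infty/\lambda)$. The letter $C$ denotes constants that depend only on the data, and never on $h$ or $\mu$.

**Lemma 2.1.** *Let $0<\mu<1$. If bounded functions satisfy $u\le\mathcal F_{h,\mu}u$ and $w\ge\mathcal F_{h,\mu}w$ for $s<T$, then*
$$u-w\le\sup_y\,(u-w)^+(T,y).$$
*The same holds on a single time grid, with its last point as terminal time, and on any set of states invariant under the moves. Every bounded terminal function determines a unique bounded solution of the scheme.*

*Proof.* Let $a$ be the right-hand side and $D=\sup(u-w)^+$. If $h_s<h$, then $S_h$ involves only terminal values. Hence $D\le\max\{\mu D,(1-\lambda h)D,a\}$, so $D\le a$. The same estimate shows that $\mathcal F_{h,\mu}$ is a contraction on bounded functions with prescribed terminal values. ∎

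Damping can create a small jump at time $T$. To remove it, put
$$G_\mu=a_\mu G,\qquad a_\mu=\frac{\mu c_0}{\mu c_0+(1-\mu)K}.$$
Let $u_{h,\mu}$ be the solution of $u=\mathcal F_{h,\mu}u$ with terminal value $G_\mu$.

**Lemma 2.2.** *We have $\mu MG_\mu\le G_\mu\le\mu NG_\mu$ at time $T$. The function $u_{h,\mu}$ is BUC, $|u_{h,\mu}|\le K$, and*
$$\|v_h-u_{h,\Phi(h)}\|_\infty\le C(1-\Phi(h)).\tag{2.1}$$
*If $f,G\ge0$, then $u_{h,\mu}$ is nonnegative and nondecreasing in $\mu$. If $f,G\le0$, it is nonpositive and nonincreasing in $\mu$.*

*Proof.* By [H], $NG_\mu\ge G_\mu+(1-a_\mu)c_0$ and $MG_\mu\le G_\mu-(1-a_\mu)c_0$. The first assertion follows because
$$\mu(1-a_\mu)c_0=(1-\mu)a_\mu K\ge(1-\mu)|G_\mu|.$$
Consequently the formula for $\mathcal F_{h,\mu}$, read at $s=T$ with $h_s=0$, returns $G_\mu$. The contraction therefore preserves the BUC functions with this terminal value.

Lemma 2.1 gives (2.1). Comparison with the constants $\pm K$ and $0$ gives the bound and the signs. Finally, for real $z,a$ and $0<\mu\le\mu'$,
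$$z\ge\max(0,\mu'a)\ \Rightarrow\ z\ge\mu a,\qquad z\le\min(0,\mu'a)\ \Rightarrow\ z\le\mu a.\tag{2.2}$$
Thus $u_{h,\mu'}$ is a supersolution for $\mathcal F_{h,\mu}$ when $f,G\ge0$, and a subsolution when $f,G\le0$. Since $a_\mu$ increases with $\mu$, Lemma 2.1 gives the monotonicity. ∎

## 3 Viscosity Characterization of the Limit

### 3.1 An Estimate Uniform in the Damping

Put
$$\nu=h^{1/3},\qquad\varepsilon=\varepsilon(h)=\omega(h^{1/3})^{1/2}.$$
From now on $h$ is small enough that $\varepsilon<1$. Then $h\le\nu\le\varepsilon^2\le\varepsilon$.

**Definition 3.1.** Let $h'\ge0$ and $0<\mu<1$. An *$(h',\mu)$-subsolution* is a bounded upper semicontinuous function $u\le K$ such that:

- $u(T,\cdot)=aG$ for some $a\in[0,1]$, and $u\le\mu Nu$ at time $T$;
- for $s<T$, $u\le\mathcal F_{h',\mu}u$ if $h'>0$, and $u$ is a viscosity subsolution of (1.1) if $h'=0$.

An *$(h',\mu)$-supersolution* $w\ge-K$ is defined symmetrically, with $w\ge\mu Mw$ at time $T$.

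**Lemma 3.1.** *There is $\kappa>0$, depending only on $L_0$, with the following property. Let $u$ be an $(h_1,\mu)$-subsolution and $w$ an $(h_2,\mu)$-supersolution, with $h_1,h_2\in[0,h]$ and $u(T,\cdot)\le w(T,\cdot)$.*

*(i) We have $u-w\le C\varepsilon^{\kappa(1-\mu)}$.*

*(ii) If $u$ or $w$ has a modulus of continuity $\varpi$ on $Q$, then*
$$u-w\le\frac{C\sqrt\varepsilon+\varpi(C\sqrt\varepsilon)}{1-\varepsilon^{\kappa(1-\mu)}}.$$

*(iii) Under [H$_N$],*
$$u(t,x)-w(s,y)\le C\Big(\varepsilon+\frac{|x-y|^2}{\varepsilon^2}+\frac{|t-s|^2}{\nu^2}\Big).$$

*Proof.* **Step 1: a scale of test functions.** Extend $u$, $w$ and the data beyond $T$ by their values at $T$. Set
$$L=2(1+L_0),\qquad\varepsilon_j=L^j\varepsilon,\qquad C_1=\lambda K+L_0\|b\|_\infty+\|f\|_\infty,$$
$$E(t)=2Ke^{2L_0(T+1-t)},\qquad\gamma(t)=C_1\nu\Big(\pi-2\arctan\frac{t-T}{\nu}\Big).$$
Then $0\le\gamma\le C\nu$ and $\gamma'\le0$. Moreover $\gamma'\le-C_1$ on $[T-\nu,T+\nu]$. For $t,s\in[0,T+\nu]$ define
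$$\Gamma_j(t,x,s,y)=u(t,x)-w(s,y)-E(t)\frac{|x-y|^2}{\varepsilon_j^2}-2K\frac{(t-s)^2}{\nu^2}-\gamma(t),\qquad m_j=\sup\Gamma_j^+.$$
Wherever $\Gamma_j>0$, we have $|x-y|\le\varepsilon_j$ and $|t-s|\le\nu$. We shall prove, with $C$ independent of $j$, that
$$m_j\le\mu m_{j+1}+C\varepsilon_j.\tag{3.1}$$

Assume $m_j>0$. For small $\iota>0$, let $(t,x,s,y)$ maximize $\Gamma_j-\iota\sqrt{1+|x|^2}$. The value of $\Gamma_j$ there tends to $m_j$ as $\iota\to0$. If $t,s\ge T$, this value is at most $L_0\varepsilon_j$. We may therefore suppose $\min(t,s)<T$, so that $t,s<T+\nu$.

**Step 2: inequalities at the maximum.** Write the maximized function as $u(t,x)-w(s,y)-\phi$, and let $p=-D_y\phi=2E(t)(x-y)/\varepsilon_j^2$. Consider the inequalities
$$-\phi_t+\lambda u(t,x)+H(t,x,D_x\phi)\le C\nu+C_1\mathbf 1_{\{t\ge T\}},\tag{3.2}$$
$$\phi_s+\lambda w(s,y)+H(s,y,p)\ge-C\nu-C_1\mathbf 1_{\{s\ge T\}}.\tag{3.3}$$
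We claim:

- at $(t,x)$ we have $u\le\mu Nu$, and either $u\le\mu Mu$ or (3.2) holds;
- at $(s,y)$, either $w\ge\mu Nw$, or both $w\ge\mu Mw$ and (3.3) hold.

For $t<T$ and $h_1=0$, the first claim follows from the definition of a viscosity subsolution.

Let $t<T$ and $h_1>0$, and suppose $u\le S_{h_1}u$ at $(t,x)$. In this inequality, bound the increment of $u$ by that of $\phi$ and divide by the step length. Within distance $Ch$ of the maximum, the first and second derivatives of $\phi$ are bounded by $C/\nu^2$. Taylor's formula gives (3.2), with error $Ch/\nu^2=C\nu$.

If $t\ge T$, then $u$ is constant in time to the right of $t$ and is $L_0$-Lipschitz in space. Hence $\phi_t\ge0$ and $|D_x\phi|\le L_0$, which gives (3.2).

The second claim is proved in the same way, using $\phi_s\ge0$ when $s\ge T$.

**Step 3: the recursion.** By Step 2, one of three cases occurs.

*Case (a): (3.2) and (3.3) hold.* At most one indicator is nonzero, and in that event $|t-T|\le\nu$. We have
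$$\phi_t+\phi_s=-2L_0E(t)\frac{|x-y|^2}{\varepsilon_j^2}+\gamma'(t),$$
$$|H(s,y,p)-H(t,x,D_x\phi)|\le(1+|p|)(L_0|x-y|+\varepsilon^2)+C\iota.$$
Subtract (3.3) from (3.2). The quadratic terms cancel, $\gamma'$ absorbs $C_1$, and $|p|\le C/\varepsilon_j$. We obtain $\lambda(u(t,x)-w(s,y))\le C(\varepsilon_j+\iota)$.

*Case (b): $u(t,x)\le\mu Nu(t,x)$ and $w(s,y)\ge\mu Nw(s,y)$.* Choose an impulse that is $\iota$-optimal for $Nw(s,y)$.

*Case (c): $u(t,x)\le\mu Mu(t,x)$ and $w(s,y)\ge\mu Mw(s,y)$.* Choose an impulse that is $\iota$-optimal for $Mu(t,x)$.

In cases (b) and (c), apply the chosen impulse at both points and call the new states $x',y'$. Then
$$u(t,x)-w(s,y)\le\mu\big(u(t,x')-w(s,y')\big)+C\varepsilon_j+\iota.$$
Also $|x'-y'|\le(1+L_0)|x-y|+\varepsilon^2$, so
$$\frac{|x'-y'|^2}{\varepsilon_{j+1}^2}\le\frac{|x-y|^2}{\varepsilon_j^2}+2\varepsilon^2.$$
All the penalties are nonnegative, and hence
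$$\Gamma_j(t,x,s,y)\le\mu\Gamma_{j+1}(t,x',s,y')+C\varepsilon_j+\iota.$$
Letting $\iota\to0$ proves (3.1) in every case.

**Step 4: conclusion.** Let $k$ be the least integer with $L^k\ge\varepsilon^{-1/2}$, and let $\kappa=1/(2\log L)<1/2$. Then $\varepsilon_k\le L\sqrt\varepsilon$ and $\mu^k\le e^{-(1-\mu)k}\le\varepsilon^{\kappa(1-\mu)}$. For $D=\sup_Q(u-w)^+$, iterating (3.1) gives
$$D\le m_0+C\nu\le\varepsilon^{\kappa(1-\mu)}m_k+C\sqrt\varepsilon.$$
Part (i) follows from $m_k\le2K$. Part (ii) follows from $m_k\le D+\varpi(\varepsilon_k+\nu)$.

Under [H$_N$], the costs in cases (b) and (c) cancel, and $|x'-y'|\le|x-y|$. These cases then give $\Gamma_0(t,x,s,y)\le\mu m_0+\iota$, which is impossible for small $\iota$ if $m_0>0$. Thus $m_0\le C\varepsilon$, and (iii) follows. ∎

### 3.2 The Damped Equation and the Selected Solution

**Proposition 3.1.** *For each $0<\mu<1$ there is a BUC viscosity solution $W_\mu$ of (1.1), with $W_\mu(T,\cdot)=G_\mu$, such that*
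$$\|u_{h,\mu}-W_\mu\|_\infty\le C\varepsilon(h)^{\kappa(1-\mu)}.\tag{3.4}$$
*Under [H$_N$] the bound improves to $C\varepsilon(h)$, and the family $(W_\mu)$ is uniformly equicontinuous.*

*Proof.* Apply Lemma 3.1(i) to $u_{h,\mu}$ and $u_{h',\mu}$, with $h'\le h$, in both orders. The family is uniformly Cauchy, and its limit satisfies (3.4).

The operators $M,N$ commute with uniform limits, and $S_h$ is monotone and consistent. Passing to the limit at strict local extrema, as in [3], shows that $W_\mu$ solves (1.1).

Under [H$_N$], part (iii) of the lemma gives the improved bound. Applied to $u=w=W_\mu$ with $h$ arbitrarily small, it also gives equicontinuity. ∎

**Theorem 3.1.** *If $f,G\ge0$, then $W_\mu$ increases, as $\mu\uparrow1$, to a bounded lower semicontinuous function $\underline W$ with $\underline W(T,\cdot)=G$. Moreover:*

*(i) $\underline W\le w$ for every supersolution $w$ of (HJBI).*

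*(ii) Under [H$_K$], $\underline W$ is the least supersolution of (HJBI), and it is a solution if it is continuous.*

*(iii) Under [H$_N$], $\underline W$ is BUC.*

*If $f,G\le0$, then $W_\mu$ decreases to an upper semicontinuous function $\overline W$ with the symmetric properties. In particular, under [H$_K$] it is the greatest subsolution.*

*Proof.* The monotonicity and (iii) follow from Lemma 2.2 and Proposition 3.1.

(i) We first show that $w\ge0$. Suppose $\inf w<0$, and minimize $w+\iota\sqrt{1+|y|^2}$. For small $\iota$, the minimum point has $s<T$ and $w<\inf w+c_0\le Nw$. The differential inequality then gives $\lambda w\ge-C\iota$, a contradiction as $\iota\to0$.

By (2.2), $w$ is therefore a $(0,\mu)$-supersolution for every $\mu<1$. Lemma 3.1(i) with $h\to0$ gives $W_\mu\le w$.

(ii) Let $\underline W-\phi$ have a strict local minimum at $(s,y)$, with $s<T$. The convergence is monotone. Hence there are $\mu_i\uparrow1$ and local minima $(s_i,y_i)\to(s,y)$ of $W_{\mu_i}-\phi$ such that $W_{\mu_i}(s_i,y_i)\to\underline W(s,y)$. Also $\liminf W_{\mu_i}(z_i)\ge\underline W(z)$ whenever $z_i\to z$ in $Q$.

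Suppose that $W_{\mu_i}\ge\mu_iNW_{\mu_i}$ at infinitely many of these points. Nearly optimal impulses $\eta_i$ then have bounded costs. By [H] and [H$_K$], along a subsequence their jumps and costs converge to those of some $\eta\in V$ at $(s,y)$. Hence $\underline W\ge N\underline W$ at $(s,y)$.

Otherwise we pass to the limit in the differential inequality and, for each fixed $\xi$, in $W_{\mu_i}\ge\mu_iMW_{\mu_i}$. In both cases the supersolution inequality holds.

If $\underline W$ is continuous, the convergence is locally uniform by Dini's theorem. The same argument at maxima, with compactness now used for $\xi$, gives the subsolution inequality.

For $f,G\le0$, every subsolution $u$ is nonpositive, because $u>Mu$ near its supremum. The rest follows in the same way from the second implication in (2.2) and the argument at maxima. ∎

## 4 Convergence of the Discrete Approximation

Define
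$$\ell(h)=(1-\Phi(h))\log\frac1{\varepsilon(h)}.$$
For data that are Hölder in time, $\log(1/\varepsilon(h))$ lies between two positive multiples of $\log(1/h)$ for small $h$. For any modulus $\omega$, the choice $1-\Phi(h)=(\log(1/\varepsilon(h)))^{-1/2}$ gives $\ell(h)\to\infty$.

**Theorem 4.1 (Convergence Theorem).** *Assume [H]. For every damping factor,*
$$\|v_h-W_{\Phi(h)}\|_\infty\le C\big(e^{-\kappa\ell(h)}+1-\Phi(h)\big).\tag{4.1}$$
*Suppose in addition that $f,G\ge0$.*

*(a) If $\ell(h)\to\infty$, then $v_h\to\underline W$ pointwise on $Q$. The convergence is locally uniform if $\underline W$ is continuous.*

*(b) If [H$_K$] holds, $\underline W$ is BUC and $\liminf\ell(h)>0$, then $v_h\to\underline W$ locally uniformly.*

*(c) If [H$_N$] holds, then $v_h\to\underline W$ locally uniformly for every $\Phi$.*

*For $f,G\le0$, the same statements hold with $\overline W$.*

*Proof.* Estimates (2.1) and (3.4) give (4.1). Part (a) follows from (4.1), Theorem 3.1 and Dini's theorem. Part (c) follows likewise from the improved bound in Proposition 3.1.

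For (b), $\underline W$ is a BUC $(0,\mu)$-supersolution for every $\mu<1$. Let $\varpi$ be its modulus of continuity. Lemma 3.1(ii) gives
$$u_{h,\Phi(h)}-\underline W\le\frac{C\sqrt\varepsilon+\varpi(C\sqrt\varepsilon)}{1-e^{-\kappa\ell(h)}}\longrightarrow0.$$
Conversely, fix $\mu<1$. For small $h$ we have $u_{h,\Phi(h)}\ge u_{h,\mu}$, and $u_{h,\mu}\to W_\mu$ uniformly. Since $W_\mu\uparrow\underline W$ locally uniformly, (2.1) completes the proof. For nonpositive gains, reverse the inequalities. ∎

The sign condition is only a normalization of the game. For arbitrary gains, let $v_h^\pm$ be the approximate value functions for $(f\pm\lambda K,\,G\pm K)$. This change adds exactly $\pm K$ to every payoff, and to every subsolution and supersolution of (HJBI).

**Corollary 4.1.** *Assume [H] and [H$_K$], with gains of any sign. Then (HJBI) has a least supersolution $\underline W$ and a greatest subsolution $\overline W$, and $\underline W\le\overline W$. If $\ell(h)\to\infty$, then pointwise*
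$$v_h^+-K\to\underline W,\qquad v_h^-+K\to\overline W.$$
*If $\underline W=\overline W$, then $v_h$ converges locally uniformly to this function for every $\Phi$.*

*Proof.* Existence and the two limits follow from Theorems 3.1 and 4.1 for the shifted data. Since the damping multiplies constants by $\Phi(h)<1$, Lemma 2.1 gives $v_h^+-K\le v_h\le v_h^-+K$.

Let $W_\mu^\pm$ be the damped solutions for the shifted data. For fixed $\mu$, the monotonicity in Lemma 2.2 then gives, uniformly as $h\to0$,
$$W_\mu^+-K-o(1)\le v_h\le W_\mu^-+K+o(1).$$
Thus $\underline W\le\overline W$. If the two are equal, they are continuous, and Dini's theorem applies on both sides. ∎

The last assertion recovers convergence for every damping factor when [H$_K$] and comparison for semicontinuous solutions hold.

## 5 Verification Theorem

We identify the limits by means of the classical optimality principles for viscosity solutions (see [2]). The forms we need are proved below.

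Fix the initial point $(t,x)$. Let $P(s)$ be the payoff accumulated on $[t,s]$, and $P(s^-)$ that accumulated on $[t,s)$, both without the terminal gain. For a function $v$ put
$$Z^v(s)=P(s)+e^{-\lambda(s-t)}v(s,y(s)).$$
A *stage* starts at the initial point or just after an executed impulse. It ends with the next executed impulse, or at $T$ if there is none. Let $Z^v_{\rm in}$ be the value of $Z^v$ at the start of the stage, and set
$$R^v=\begin{cases}\mu Z^v(s')+(1-\mu)P(s'^-)&\text{if the stage ends with an impulse at }s',\\ Z^v(T)&\text{otherwise.}\end{cases}$$

**Lemma 5.1.** *Let $0<\mu\le1$ and $\delta>0$.*

*(a) Let $w$ be a BUC supersolution of (1.1) with $w\ge\mu Mw$ at time $T$. In any stage the minimizer has a non-anticipative rule ensuring $R^w\le Z^w_{\rm in}+\delta$.*

*(b) Let $u$ be a BUC subsolution of (1.1) with $u\le\mu Nu$ at time $T$. At the start of any stage the maximizer can fix a continuous control and at most one impulse ensuring $R^u\ge Z^u_{\rm in}-\delta$, whatever the minimizer does.*

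*In both cases the prescribed impulse is strictly later than any previously executed one.*

*Proof.* Points admitting a test function are dense, and $M,N$ preserve uniform continuity. Hence $w\ge\mu\min(Mw,Nw)$ and $u\le\mu Nu$ everywhere. For $d>0$ let
$$\Omega_w=\{w<\mu Nw-d,\ s<T-d\},\qquad\Omega_u=\{u>\mu Mu+d,\ s<T-d\}.$$
We first establish two facts about trajectories without impulses.

- For every continuous control, $Z^w\le Z^w_{\rm in}+d$ up to the first exit from $\Omega_w$.
- For some continuous control, $Z^u\ge Z^u_{\rm in}-d$ up to the first exit from $\Omega_u$.

For $a>0$, choose $0<a'\le a$ with $\omega(\sqrt{2\|w\|_\infty a'})\le a$, and put
$$w_a(r,z)=\min_{(s,y)\in Q}\Big\{w(s,y)+\frac{|z-y|^2}{a}+\frac{(r-s)^2}{a'}\Big\}.$$
At a minimizer set $p=2(z-y)/a$ and $q=2(r-s)/a'$. By uniform continuity, the quantities $w_a-w$, $|p||z-y|$ and $|p|\omega(|r-s|)$ tend to zero uniformly as $a\to0$.

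If $(r,z)\in\Omega_w$ and $a$ is small, then $s<T$ and $w<\mu Nw$ at $(s,y)$. The supersolution property therefore gives
$$q+\sup_\theta\{p\cdot b(r,z;\theta)+f(r,z;\theta)\}\le\lambda w_a(r,z)+o(1).$$
The definition of $w_a$ gives
$$w_a(r+r',z+z')\le w_a(r,z)+qr'+p\cdot z'+|z'|^2/a+r'^2/a'.$$
Fix $a$ small and sum these inequalities, with the discount weights, along a sufficiently fine partition of the trajectory. This proves the first fact.

The corresponding sup-convolution of $u$ satisfies both inequalities reversed on $\Omega_u$. Holding a nearly maximizing $\theta$ on each interval of a fine partition proves the second fact.

(a) Let $\sigma$ be the first time in the stage at which the impulse-free trajectory is outside $\Omega_w$. Let $\tau\le\infty$ be the time of the maximizer's next impulse. If $\sigma\le\tau$ and $\sigma<T-d$, the minimizer acts at time $\min(\sigma+d,\tau)$, with an impulse that is $d$-optimal for $Nw$. Otherwise he does not act in this stage.

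The stage ends at a time $s'\le\sigma+d$. Hence $Z^w(s'^-)\le Z^w_{\rm in}+o(1)$, uniformly as $d\to0$. Just before an impulse of the minimizer we have $w\ge\mu Nw-o(1)$. An executed impulse of the maximizer occurs in $\Omega_w$ or within $d$ of $T$, so just before it we have $w\ge\mu Mw-o(1)$. In all cases $R^w\le Z^w(s'^-)+o(1)$, and it suffices to take $d$ small.

(b) The maximizer uses the control from the second fact. If its exit time $\sigma$ from $\Omega_u$ is less than $T-d$, he schedules at time $\sigma+d$ an impulse that is $d$-optimal for $Mu$. Just before this impulse we have $u\le\mu Mu+o(1)$. Any impulse of the minimizer is covered by $u\le\mu Nu$. We conclude as in (a). ∎

**Theorem 5.1 (Verification Theorem).** *Assume [H].*

*(i) Every BUC supersolution $w$ of (HJBI) satisfies $V^-\le w$. Every BUC subsolution $u$ satisfies $u\le V^+$.*

*(ii) If $f,G\ge0$, then $\underline W\le V^-$. If $f,G\le0$, then $V^+\le\overline W$.*

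*(iii) Assume [H$_K$], with gains of any sign. Then $V^-=\underline W$ if $\underline W$ is BUC, and $V^+=\overline W$ if $\overline W$ is BUC.*

*Proof.* (i) In stage $i\ge1$, use Lemma 5.1(a) with $\mu=1$ and tolerance $2^{-i}\delta$. Then $Z^w\le w(t,x)+\delta$ at the end of every stage.

The maximizer has finitely many impulses, and each impulse of the minimizer adds at least $e^{-\lambda T}c_0$ to $P$. There are thus only finitely many stages. The rules therefore define an admissible non-anticipative strategy with $J\le w(t,x)+\delta$. The second assertion follows in the same way from Lemma 5.1(b).

(ii) Let $f,G\ge0$. Fix a strategy $\beta$ with $B=\sup_\psi J(t,x;\psi,\beta(\psi))<\infty$. In every play against $\beta$ we have $P(s)\le B$ and $P(s^-)\le B$. Indeed, the maximizer could omit all his remaining impulses, and the remaining payoff would be nonnegative.

Build a control stage by stage, using Lemma 5.1(b) with $u=W_\mu$. When a stage ends, keep the control up to and including that time, and replace its continuation by the new plan. By non-anticipativity, the earlier stages are unchanged.

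Let $Z_i$ be the value of $Z^u$ after $i$ stages. If the next stage ends with an impulse, then
$$Z_i-B\le\mu(Z_{i+1}-B)+\delta.$$
If it does not, then $Z_i\le B+\delta$, because $G_\mu\le G$. We also have $Z_k\le B+K$ for every $k$. Therefore
$$W_\mu(t,x)\le B+\mu^kK+k\delta.$$
Let $\delta\to0$, then $k\to\infty$, then $\mu\uparrow1$. This gives $\underline W\le V^-$.

Now let $f,G\le0$. Fix $\alpha$ with $B=\inf_\zeta J(t,x;\alpha(\zeta),\zeta)>-\infty$. This time all accumulated payoffs are at least $B$.

In each stage, compute the response of $\alpha$ to the control with no further impulse, and apply to it the rule of Lemma 5.1(a) for $W_\mu$. If the rule prescribes an impulse at time $\rho$, add it to the control. The response before $\rho$ is unchanged, and any impulse of the maximizer at $\rho$ is cancelled. The stage thus unfolds as computed. Reversing the inequalities above gives $W_\mu(t,x)\ge B$.

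(iii) Shift the gains as in Corollary 4.1, and combine (i), (ii) and Theorem 3.1(ii). ∎

For nonnegative gains, (4.1) and part (ii) give a lower bound on the lower value under [H] alone:
$$V^-\ge v_h-C\big(e^{-\kappa\ell(h)}+1-\Phi(h)\big).$$

## 6 Sharpness of the Conditions

Fix any $T,\lambda>0$, put $F=6/T+6\lambda$, and recall that $[x]=\min(x^+,1)$. Both examples have $b=0$, $G=0$ and $U=V=\mathbb R$, with data that are Lipschitz in time and state. They satisfy [H], [H$_K$] and the standing assumptions of [11]. In particular the costs are subadditive, because they either lie in $[1/2,1]$ or do not depend on the action.

### 6.1 Necessity of the Two Thresholds

**Theorem 6.1.** *If $\ell_*(\Phi)<\infty$, there are such data on $\mathbb R^3$, with $f\ge0$, for which*
$$\liminf_{h\to0}v_h(0,y)\le2<3\le\limsup_{h\to0}v_h(0,y)\qquad\text{for every }y.$$
*If $\ell_*(\Phi)=0$, the data can be chosen so that, in addition, $\underline W$ is BUC.*

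*Proof.* **Step 1: the game.** Choose $h_j\downarrow0$ with $(1-\Phi(h_j))\log(1/h_j)\to\ell_*(\Phi)$. For $A\ge2$ set
$$e_j=6\Big(\frac1{\Phi(h_j)}-1\Big),\qquad k_j=\Big\lceil\frac{2\log(1/h_j)}{\log A}\Big\rceil,\qquad q_j=(2k_j+3)e_j.$$
Then $q_j\to24\ell_*(\Phi)/\log A$. Fix $A$ so large that this limit is below $1/2$. After passing to a subsequence, all $q_j$ are at most $1/2$, and the open set
$$O=\bigcup_j\bigcup_{i\ge0}\,(ih_j-h_j^2,\ ih_j+h_j^2)$$
satisfies $|O\cap[0,T]|\le1/(16F)$. Let $d(s)=\operatorname{dist}(s,\mathbb R\setminus O)$.

For integers $i\ge0$ put $p(i)=\sup\{q_j:k_j\ge i\}$, and interpolate linearly. The function $p$ is nonincreasing, 1-Lipschitz and at most $1/2$, and $p(k_j)\ge q_j$. If $\ell_*(\Phi)=0$, then $p(r)\to0$ as $r\to\infty$.

Write $y=(x,z,r)$, and set $f=F[x]$ and $\Pi(z,r)=\min\{z^+,p(r^+)\}$. The impulses are as follows.

- The minimizer jumps to $(0,z+d(s),r)$ at cost $1$.
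- The maximizer jumps to $(1,Az,r^++1)$ if $\xi<0$, and to $(1,0,0)$ if $\xi\ge0$. His cost is $1-[\xi]\Pi(z,r)$.

Thus
$$Nv=v(s,0,z+d(s),r)+1,\qquad Mv=\max\{v(s,1,Az,r^++1),\ v(s,1,0,0)+\Pi(z,r)\}-1.$$
Neither expression depends on $x$. When $d(s)>0$, the maximizer can amplify $z$ over many exchanges and then collect the rebate $\Pi$.

**Step 2: large values along $h_j$.** Fix $j$, drop this index, and put $\mu=\Phi(h)$. At every time $s<T$ of the grid starting at $0$, we have $d(s)\ge h^2$.

Call $(z,r)$ *good* if $r\in\{0,\dots,k\}$ and $z\ge A^rh^2$. Define
$$\varphi(x,z,r)=\begin{cases}1+2re&\text{if }x=1\text{ and }(z,r)\text{ is good or equals }(0,0),\\(2r+1)e&\text{if }x=0\text{ and }(z,r)\text{ is good},\\-e&\text{otherwise.}\end{cases}$$

At grid times, $N\varphi\ge\varphi+e$ everywhere. A state of the first type is sent to one of the second type with the same $r$, which gives equality. At the other states, $N\varphi\ge1-e\ge(2k+2)e\ge\varphi+e$.

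Next, $M\varphi\ge\varphi+e$ at states of the second and third types:

- for the second type with $r<k$, the pair $(Az,r+1)$ is good, so $M\varphi\ge(2r+2)e$;
- for the second type with $r=k$, we have $z\ge1$, so $M\varphi\ge p(k)\ge(2k+2)e$;
- for the third type, the jump to $(1,0,0)$ gives $M\varphi\ge0$.

Let $u(s,y)=4-6s/T+\varphi(y)$. Then $u(T,\cdot)\le0$ and $u\le6$, so
$$\mu(u+e)=\mu u+6(1-\mu)\ge u.$$
Hence $u\le\mu Nu$ everywhere, and $u\le\mu Mu$ at states of the second and third types. At states of the first type we have $f=F$, and
$$S_hu\ge u+h_s(F-6/T-6\lambda)=u.$$
Lemma 2.1 now gives $v_h(0,y)\ge4-e\ge3$ for every $y$.

**Step 3: small values along other steps.** For arbitrary small $h$, define on the grid starting at $0$
$$n_h(s)=h\,\#\{i\ge0:ih\in O\cap[s,T)\},\qquad w=\mathbf 1_{\{x>0\}}+\tfrac12\mathbf 1_{\{z>0\}}+Fn_h(s).$$
We have $w\ge0$ and $w\ge Mw$. If $x\le0$ or $s\in O$, then $w\ge S_hw$. Otherwise $d(s)=0$ and $w=Nw$. By (2.2) and Lemma 2.1,
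$$v_h(0,y)\le\tfrac32+Fn_h(0).$$
Since $\sum_{m\le i\le2m}1/i\le2$ for every real $m>0$,
$$\frac1a\int_a^{2a}n_h(0)\,dh\le2a+2\int_{O\cap(0,T)}\ \sum_{s/(2a)\le i\le s/a}\frac1i\ ds\le2a+\frac1{4F}.$$
Hence, for every small $a$, some $h\in[a,2a]$ satisfies $v_h(0,\cdot)\le2$.

**Step 4: uniform continuity when $\ell_*(\Phi)=0$.** Define
$$\Delta(y,y')=\sup_{i\ge0,\ a\in\mathbb R}\big|\Pi(A^iz+a,r^++i)-\Pi(A^iz'+a,r'^++i)\big|,$$
where $i$ ranges over integers. Then $\Delta\le1/2$ and $\Delta(y,y')\le\varpi(|y-y'|)$, where
$$\varpi(\rho)=\rho+\sup_{i\ge0}\min\{A^i\rho,\ p(i)\}.$$
Since $p(i)\to0$, we have $\varpi(\rho)\to0$ as $\rho\to0$.

Neither the minimizer's jump nor the amplifying jump increases $\Delta$. The jump to $(1,0,0)$ merges the two states, and its two costs differ by at most $\Delta$. Every jump merges the $x$-coordinates. Therefore $\mathcal F_{h,\mu}$ preserves the inequality
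$$|v(s,y)-v(s,y')|\le\frac F\lambda|x-x'|+\Delta(y,y').\tag{6.1}$$
It thus holds for the fixed point $v=u_{h,\mu}$.

It remains to control the dependence on time. Take $\mu$ so close to $1$ that $\mu/2>(1-\mu)K$. By (6.1), for all $s,s'$,
$$\mu\big(1+v(s,0,z+d(s'),r)\big)>v(s,0,z,r).\tag{6.2}$$
In particular $\mu Mv\le v<\mu Nv$ on $\{x=0\}$. The obstacles do not depend on $x$, so $\mu Mv\le v\le\mu Nv$ everywhere. This also holds at time $T$, where $v=0$.

Fix $t<s$ and take $h=(s-t)/m$, with $m$ a large integer. Put
$$v_0(y)=\min\Big\{v(s,y),\ \inf_{s'\in[t,s]}\mu\big(1+v(s,0,z+d(s'),r)\big)\Big\}.$$
By (6.1), $v_0\ge v(s,\cdot)-\varpi(s-t)$. By (6.2), $v_0=v(s,\cdot)$ on $\{x=0\}$. Consider two barriers at the grid times $t'\in\{t,t+h,\dots,s\}$.

- The function $\overline v=v(s,y)+F(s-t')$ satisfies $\overline v\ge S_h\overline v$ and $\overline v\ge\mu M\overline v$. The second inequality holds because the maximizer's data do not depend on time.
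- The function $\underline v=v_0(y)-\lambda K(s-t')$ satisfies $\underline v\le S_h\underline v$ and $\underline v\le\mu N\underline v$. The second inequality holds because $N$ uses only values on $\{x=0\}$.

Lemma 2.1 gives
$$|v(t,y)-v(s,y)|\le(F+\lambda K)(s-t)+\varpi(s-t).$$
Let $m\to\infty$ and then $\mu\uparrow1$, here and in (6.1). It follows that $\underline W$ is BUC. ∎

*Proof of Theorem 1.1.* Sufficiency in parts 1 and 2, and the convergence in part 3, follow from Theorem 4.1. The properties of the limit follow from Theorems 3.1 and 5.1. Necessity is Theorem 6.1. ∎

### 6.2 Necessity of the Sign Normalization

The last example uses the classical fact that a slowly oscillating bounded sequence need not have an Abel limit.

**Proposition 6.1.** *There are data as above on $\mathbb R^2$, with $f$ changing sign, for which $v_h(0,0)$ has no limit, whatever the damping factor.*

*Proof.* Write $y=(x,r)$, and let $f=F(2[x]-1)$ and $a(r)=2+\sin\log(1+|r|)$. The maximizer jumps to $(1,r+1)$ at cost $a(r+1)$. The minimizer jumps to $(0,r)$ at cost $a(r)$.

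With $\mu=\Phi(h)$, define on the invariant set $\{0,1\}\times\mathbb R$
$$\hat v(0,r)=-\mu(1-\mu)\sum_{j\ge0}\mu^{2j}a(r+j+1),\qquad\hat v(1,r)=\mu\big(\hat v(0,r)+a(r)\big).$$
Then $|\hat v|\le3$ and
$$\mu M\hat v(x,r)=\hat v(0,r)\le\hat v(1,r)=\mu N\hat v(x,r).$$

The function $u=\hat v-3s/T$ satisfies $u\le\mu Nu$ everywhere, $u\le\mu Mu$ at $x=0$, and $u\le S_hu$ at $x=1$. The function $w=\hat v+3s/T$ satisfies $w\ge\mu Nw$ at $x=1$, and $w\ge\max(S_hw,\mu Mw)$ at $x=0$. Since $u\le0\le w$ at time $T$, Lemma 2.1 gives $v_h(0,\cdot)=\hat v$ on this set.

Write $\mu^2=e^{-\sigma}$. As $\sigma\to0$, Riemann sums give
$$v_h(0,0)=-1-\tfrac12\operatorname{Im}\big(\Gamma(1+\mathrm i)\,\sigma^{-\mathrm i}\big)+o(1),$$
where $\Gamma$ is Euler's function. By continuity of $\Phi$, $\sigma$ takes all small positive values as $h\to0$. Since $\Gamma(1+\mathrm i)\ne0$, there is no limit. ∎

## 7 Conclusion

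For data satisfying [H] that are Hölder in time and have nonnegative gains, convergence of the damped scheme is governed by $(1-\Phi(h))\log(1/h)$. The scheme converges throughout the class exactly when this quantity tends to infinity. Among the games with compact impulses and a uniformly continuous least supersolution, it always converges to the lower value exactly when this quantity stays away from zero. Neither statement requires uniqueness for the HJBI equation.

Two questions remain open here.

1. Estimate (4.1) controls the discretization error, but we give no rate for $W_\mu\to\underline W$.
2. Without [H$_K$] and uniform continuity of $\underline W$, we prove only $\underline W\le V^-$.
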